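\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem*{assDGP}{Assumption DGP}
\newtheorem*{assLR}{Assumption LR}
\newtheorem*{assSK}{Assumption SK}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\title{Long-Run Restrictions without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Duffy and Simons (2023) showed that long-run identifying restrictions do not need exact unit roots. Their argument, like the usual one, still needs the shocks to be recoverable from current and past data. We determine when that requirement can be dropped. Suppose the data are the sum of linear responses, of bounded variation, to finitely many independent i.i.d.\ shocks with finite variance, and an independent stationary remainder that becomes unforecastable faster than a given benchmark rate. We prove that the impulse response to a shock whose effects last at least as long as the benchmark is identified, up to scale, if and only if that shock is non-Gaussian. The remainder may be nonlinear, non-Gaussian and driven by infinitely many dependent disturbances. In a Gaussian VAR with one dominant root, by contrast, the restriction alone leaves the shape of the response arbitrary over any finite range of horizons. For a single skewed persistent shock whose quasi-differenced response has no zero in the closed unit disc, independence can be replaced by moment restrictions that allow common stochastic volatility. Under decay, moment and weak dependence conditions, a closed-form estimator then converges at a polynomial rate, uniformly over dominant roots up to and including unity.
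\end{abstract}

\section{Introduction}

Economic theory often says little about the short-run effects of a shock, but is definite about which shocks matter in the long run. Blanchard and Quah (1989), King, Plosser, Stock and Watson (1991) and Gal\'i (1999) turned this observation into a method of identification. Its implementation rests on two further assumptions that theory seldom supplies. One is that the shock of interest has exactly permanent effects. The other is invertibility: the shock must be a linear combination of the forecast errors of the observed series.

Duffy and Simons (2023) removed the first assumption. They distinguish shocks by the relative rate at which their effects decay, and show that this identifies the persistent shocks in a structural VAR whose dominant roots need not equal unity. Their extension to state-space models retains the second assumption, since it requires as many observables as shocks and a stable inverse for the moving average part. That assumption is the target of the best-known objections to the method. It can fail when technology diffuses slowly (Lippi and Reichlin, 1993), and it generally fails when there are more shocks than observables (cf.\ Faust and Leeper, 1997) or when the data are measured with error. Without it, Quah (1992) showed, second moments do not even determine the importance of the permanent component of a single series.

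This paper asks what the persistence of a shock identifies by itself. We write the data as the linear response to some independent i.i.d.\ shocks, plus an independent stationary remainder that represents the rest of the economy. The remainder is given no model. Beyond a finite mean, it is required only to become unforecastable faster than some benchmark rate. A shock is called persistent if its effects do not die out faster than that rate (Section~\ref{sec:model}).

Our main result is that \emph{the impulse response function of a persistent shock is identified, up to scale, if and only if the shock is not Gaussian} (Theorem~\ref{thm:main}). The shock needs a finite variance and a response of bounded variation. We need no unit root, lag order, higher moment or rank condition, and no bound on the number of disturbances in the remainder. A single observed series suffices. Under a further condition, which is automatic for one permanent shock, the scale is identified too (Corollary~\ref{cor:scale}). Thus, for an i.i.d.\ permanent shock that is independent of the transitory component, the indeterminacy found by Quah and by Lippi and Reichlin occurs only in the Gaussian case.

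In that case the indeterminacy can be complete. If the data come from a Gaussian VAR with one dominant root, then every pattern of responses over finitely many horizons, with a nonzero impact effect, is consistent with the restriction up to scale (Theorem~\ref{thm:gauss}). The conventional estimate of that pattern therefore depends entirely on assumptions other than the long-run restriction.

Section~\ref{sec:est} turns to estimation, for one skewed persistent shock whose response satisfies a condition on its zeros. Weighting each observation by the long-run change in the data around its date removes the transitory disturbances from the autocovariances. This uses only second and third moment restrictions, rather than independence. It leads to a closed-form estimator which, under the regularity conditions stated there, is consistent uniformly in the dominant root, and converges at rate $n^{-1/2}$ up to logarithms when that root is at or local to unity (Theorem~\ref{thm:est}). Proofs are collected in the appendices.

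\medskip\noindent\emph{Notation.} $|\cdot|$ is the Euclidean norm of a vector or array, and $\|X\|_r=(\E|X|^r)^{1/r}$. The $j$th element of a vector $x$ is $x^{(j)}$. A sequence $\{d_j\}_{j\ge0}$ is set to zero for $j<0$, and $d(z)=\sum_j d_jz^j$. The constant $C$ may change from line to line.

\section{Long-run restrictions in a model without invertibility}

\subsection{Model and assumptions}\label{sec:model}

The observed $p$-dimensional series is generated by
\begin{equation}\label{eq:dgp}
\Delta y_t=\delta+\sum_{i=1}^m\sum_{j\ge0}d_{i,j}w_{i,t-j}+\Delta u_t,
\qquad d_{i,j}=\theta_{i,j}-\theta_{i,j-1},
\end{equation}
for $t\in\Z$. Here $\theta_{i,h}\in\R^p$ is the response of $y_{t+h}$ to the scalar shock $w_{i,t}$, and $u_t$ is the remainder. Writing the model in differences lets us treat stationary and integrated series together. The number $m\ge0$ is finite but unknown, and is unrelated to $p$.

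\begin{assDGP}\leavevmode
\begin{enumerate}[label=\textup{DGP\arabic*},leftmargin=1.6cm]
\item The $w_{i,t}$ are independent across $i$ and $t$, and identically distributed over $t$, with mean zero and variance one.
\item $\sum_j|d_{i,j}|<\infty$ and $\theta_{i,0}\neq0$ for each $i$, and no two of the sequences $\theta_1,\dots,\theta_m$ are proportional.
\item $\{u_t\}$ is strictly stationary, integrable with mean zero, and independent of $\{w_{i,t}\}$.
\end{enumerate}
\end{assDGP}

The last two requirements of DGP2 are conventions. A shock is dated by the period in which it first moves some observable, and shocks with proportional responses are merged.

To state the long-run restriction, fix a benchmark sequence $\{b_h\}_{h\ge0}$ such that
\begin{equation}\label{eq:bench}
b_0=1,\qquad \rho b_h\le b_{h+1}\le b_h,
\end{equation}
for some $\rho\in(0,1]$.

\begin{assLR}
$\|\E[u_h\mid u_0,u_{-1},\dots]\|_1=o(b_h)$ as $h\to\infty$.
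\end{assLR}

Shock $i$ is \emph{persistent} if $\limsup_h|\theta_{i,h}|/b_h>0$. With $b_h\equiv1$ this is the classical restriction. Persistent shocks are then those with permanent effects, and LR holds for any integrable, mean-zero stationary function of the current and past values of an i.i.d.\ sequence. With $b_h=\rho^h$ we obtain the counterpart of the restriction of Duffy and Simons, in which $\rho$ separates the dominant roots from the others. With $b_h=(1+h)^{-\alpha}$, long memory is separated from shorter memory.

A \emph{structure} $\cS$ is a specification of $\delta$, $m$, the responses, and the laws of the shocks and the remainder, satisfying DGP and LR. Two structures are \emph{observationally equivalent} if they imply the same law for $\{\Delta y_t\}$. The response $\theta_i$ is \emph{identified up to scale} if every structure observationally equivalent to $\cS$ has a shock whose response is a nonzero multiple of $\theta_i$.

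\subsection{The Gaussian model}

We begin with the information available in second moments.

\begin{thm}\label{thm:gauss}
Let $b_h=\rho^h$ and $0<\gamma<\rho\le\lambda\le1$. Let $\cS$ have $m=1$, with
\[
\theta_h=R\lambda^h+O(\gamma^h),\quad R\ne0,\qquad u_t=\sum_{j\ge0}\Theta_jv_{t-j},\quad \Theta_j=O(\gamma^j),
\]
where $(w_t,v_t^\T)^\T$ is an i.i.d.\ standard normal vector and $[\theta_0,\Theta_0]$ has rank $p$. Take any $H\ge0$ and any $\tau_0,\dots,\tau_H\in\R^p$ with $\tau_0\neq0$. Then there is an observationally equivalent structure with $m=1$, whose shock is persistent and satisfies $\tilde\theta_h=\epsilon\tau_h$ for $0\le h\le H$, for some $\epsilon>0$.
\end{thm}

The hypotheses cover every Gaussian VAR with nonsingular innovation variance, one root in $[\rho,1]$ and all other roots of modulus less than $\rho$, once its innovations are rotated so that only the first loads on the dominant root. In such a model the long-run restriction does not, for example, determine whether hours and productivity move in the same direction on impact.

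\subsection{Identification outside the Gaussian model}

\begin{thm}\label{thm:main}
Let $\cS$ satisfy DGP and LR, and let its $i$th shock be persistent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $w_{i,t}$ is not Gaussian, every observationally equivalent structure has a non-Gaussian shock whose response is a nonzero multiple of $\theta_i$.
\item If $w_{i,t}$ is Gaussian, there is an observationally equivalent structure, with the same remainder and the same numbers of shocks and of persistent shocks, in which no response is proportional to $\theta_i$.
\end{enumerate}
Hence $\theta_i$ is identified up to scale if and only if $w_{i,t}$ is not Gaussian.
\end{thm}

The criterion applies shock by shock, whatever the distributions of the others. By symmetry, the law of the data also determines the number of persistent non-Gaussian shocks. Persistence cannot be omitted from the theorem. If $b_h=\rho^h$ with $\rho<1$, a shock that is not persistent can be absorbed into $u_t$, whatever its distribution.

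The idea of the proof is easiest to see with one shock and $\theta_h\approx R\lambda^h$. Let $X=\sum_ta_t^\T\Delta y_t$ be a finite linear combination of the data, and let $\ell_s(a)$ be its loading on $w_s$. Consider the mean of $y_h$ under the complex weight $\ee^{\ii X}/\E\ee^{\ii X}$. The unknown characteristic function of the remainder cancels from the contribution of each $w_s$, and the direct contribution of $u_h$ is negligible by LR. For large $h$ this mean is therefore approximately
\begin{equation}\label{eq:heur}
R\lambda^h\sum_s\lambda^{-s}\psi(\ell_s(a)),\qquad \psi(x)=\frac{\E[w\ee^{\ii xw}]}{\E\ee^{\ii xw}},
\end{equation}
which does not involve the remainder at all. For a Gaussian shock $\psi$ is linear, and \eqref{eq:heur} reveals only one weighted sum of the $\ell_s$. Otherwise $\psi$ is not a polynomial, and we show that the individual $\ell_s$ can be recovered. The difficulties are that the sum is infinite, that $\psi$ may have only one derivative, and that in general $\theta_h$ has no exponential form.

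The scale of a shock needs slightly more, because a Gaussian summand could be split off from it and treated as a separate shock.

\begin{cor}\label{cor:scale}
Let $b_h=\rho^h$. Suppose that all $m$ shocks of $\cS$ are non-Gaussian, and that
\[
\theta_{i,h}=\sum_{\lambda\in\mathcal L}R_{i\lambda}\lambda^h+o(\rho^h)
\]
for a finite set $\mathcal L\subset\{\lambda\in\mathbb C:\rho\le|\lambda|\le1\}$. Suppose also that the $m$ arrays $(R_{i\lambda}d_i(\lambda)^\T)_{\lambda\in\mathcal L}$ are linearly independent. Then in any observationally equivalent structure with $m$ persistent shocks, the responses to those shocks are $\pm\theta_1,\dots,\pm\theta_m$, in some order.
\end{cor}

For $\mathcal L=\{1\}$, the independence condition holds whenever the vectors of long-run effects are linearly independent. For one shock with a single dominant root $\lambda<1$ and $R_{1\lambda}\neq0$, it reduces to $\sum_h\lambda^h\theta_h\ne0$.

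\subsection{Implications for structural models}

\begin{example}
Let $y_t$ be scalar. Suppose it is the sum of a permanent component, driven by one i.i.d.\ shock with otherwise unknown dynamics, and an independent transitory component, so that DGP and LR hold with $m=1$ and $b_h\equiv1$. If the shock is non-Gaussian, Corollary~\ref{cor:scale} shows that all such decompositions of $y_t$ have the same permanent response, up to sign. The spectral density of the growth of the permanent component is therefore identified, without assuming that this component is a random walk.
\end{example}

\begin{example}
Consider the state-space model
\[
\zeta_t=A\zeta_{t-1}+B_1w_t+B_2v_t,\qquad y_t=C\zeta_{t-1}+D_1w_t+D_2v_t
\]
(cf.\ Fern\'andez-Villaverde, Rubio-Ram\'irez, Sargent and Watson, 2007). Suppose the eigenvalues of $A$ lie inside the unit circle, apart possibly from a semisimple eigenvalue at one. Suppose $v_t$ does not load on the eigenvalues of modulus at least $\rho$. Let $w_t$ and its responses satisfy DGP1--2, and let $\{v_t\}$ be any stationary, square-integrable martingale difference sequence independent of $\{w_t\}$. The contribution of $v_t$ to $y_t$ then satisfies LR with $b_h=\rho^h$. Each non-Gaussian element of $w_t$ with a persistent effect on $y_t$ thus has a response that is identified up to scale. In contrast with the state-space example of Duffy and Simons, the dimensions are arbitrary and no matrix need be invertible. Independent measurement error satisfying DGP3 and LR may be added to $y_t$.
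\end{example}

\subsection{Connections to the literature}

The constructions behind Theorems~\ref{thm:gauss} and~\ref{thm:main}(ii) use all-pass filters and spectral factorisation, in the manner of Quah (1992) and Lippi and Reichlin (1993). Existing responses to noninvertibility include external instruments (Plagborg-M\o ller and Wolf, 2022) and the weaker condition of recoverability (Chahrour and Jurado, 2022). We use no instrument, and our shocks need not be recoverable even from the entire path of the data.

The closest identification results are those for non-Gaussian linear processes: Lii and Rosenblatt (1982) and Cheng (1992) for one series, and Chan, Ho and Tong (2006), Gouri\'eroux, Monfort and Renne (2020) and Velasco (2020) for several. These concern square systems in which every disturbance enters linearly and is serially independent, at least up to some order of moments. Static models with more independent sources than observables are treated by Kagan, Linnik and Rao (1973) and Eriksson and Koivunen (2004). In all of this work the independent components account for the whole of the data. Here they account for only a part, and the other part is an unknown, generally non-Gaussian process. Non-Gaussianity alone cannot separate the two. The long-run restriction does so, and it also supplies the economic label of the shock.

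Several of our tools have precedents. Cancelling an unknown error distribution from a ratio of characteristic functions is associated with Kotlarski (1967), and was developed for factor models by Bonhomme and Robin (2010). The exceptional role of normality recalls Reiers\o l (1950). Gaining smoothness by integration is a standard device for functional equations (J\'arai, 2005), and the first step of Lemma~\ref{lem:tensor} adapts the phase argument of Lii and Rosenblatt. The estimator below is a dynamic relative of the third-moment instruments of Geary (1942) and Lewbel (1997).

Identification from higher moments has been criticised for relying on linearity (Koles\'ar and Plagborg-M\o ller, 2025), and for excluding shared volatility (Montiel Olea, Plagborg-M\o ller and Qian, 2022). We maintain linearity in the shocks of interest, though not within the remainder. Theorem~\ref{thm:main} allows shared volatility only within the remainder. The next section allows the persistent shock to share it too.

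\section{Estimation}\label{sec:est}

\subsection{Formulation of the problem}

We observe $y_1,\dots,y_n$ from \eqref{eq:dgp} with $m=1$, and replace DGP and LR by the following. Fix $0<\gamma<\rho\le1$ and $M>1$.

\begin{assSK}\leavevmode
\begin{enumerate}[label=\textup{SK\arabic*},leftmargin=1.4cm]
\item For some $\lambda\in[\rho,1]$ and $|R|\le M$, we have $|\theta_h-R\lambda^h|\le M\gamma^h$ for all $h\ge0$. Also $|R^{(1)}|\ge1/M$ and $|\theta_0^{(p)}|\ge1/M$.
\item Let $e_j=\theta_j-\lambda\theta_{j-1}$. There are $g_j^*\in\R^p$, $j\ge0$, with $|g_j^*|\le M(1-1/M)^j$ and $g^*(z)^\T e(z)=1$.
\item $(w_t,u_t)$ has mean zero, $\E w_t^2=1$, and $\kappa=\E w_t^3$ satisfies $|\kappa|\ge1/M$. The moments $\E w_sw_t$ and $\E w_rw_sw_t$ vanish unless all dates coincide. All second and third moments involving both $w$ and $u$, at any dates, vanish.
\item $|\E u_t\otimes u_s|\le M\gamma^{|t-s|}$ and $|\E u_t\otimes u_s\otimes u_r|\le M\gamma^{\min(|t-s|,|t-r|)}$.
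\item $Z_t=(w_t,u_t^\T)^\T$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, for some i.i.d.\ random elements $\varepsilon_t$. Moreover $\|Z_0\|_6\le M$ and $\sum_{j\ge0}\|Z_0-Z_{0,j}\|_6\le M$, where $Z_{0,j}$ is obtained by replacing $\varepsilon_{-j}$ with an independent copy.
\end{enumerate}
\end{assSK}

Under SK1 the shock has a persistent effect on the first variable and an impact effect on the last. SK2 holds for some $M$ whenever $e(z)\neq0$ for $|z|\le1$. It says that the shock could be recovered if it were the only disturbance, and does not make the system invertible. For $p\ge2$ it fails only if all elements of $e(z)$ share a zero in the closed unit disc. SK5 is the weak dependence condition of Wu (2005).

SK3 permits common stochastic volatility. For example, let $w_t=\sigma_tv_{1,t}$ and $u_t=\sum_j\Theta_j\sigma_{t-j}v_{2,t-j}$, where the processes $\sigma>0$, $v_1$ and $v_2$ are independent, and the last two are i.i.d.\ with mean zero. All the zero restrictions in SK3 then hold, and $\kappa\ne0$ if $v_{1,t}$ is skewed.

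Let $x_t=\sum_je_jw_{t-j}+u_t-\lambda u_{t-1}$, which equals $y_t-\lambda y_{t-1}$ up to an affine function of $t$. For a horizon $K$ and $J=K^2$, let $W_t$ be the long difference $y^{(1)}_{t+K}-y^{(1)}_{t-3J}$ less its mean. Lemma~\ref{lem:G} shows that, as $K\to\infty$,
\begin{equation}\label{eq:G}
\lambda^{-K}\E[W_tx_{t+i}x_{t+j}^\T]\to G(i,j)=c\sum_{l\in\Z}\lambda^le_{l+i}e_{l+j}^\T,\qquad c=\kappa R^{(1)}.
\end{equation}
When $\lambda=1$, these are proportional to the autocovariances that $\Delta y_t$ would have if the transitory disturbances were switched off. When $\lambda<1$, they are a discounted version of the same quantities for $x_t$.

\begin{example}
Let $y^{(1)}$ be measured productivity, the sum of a random walk in technology and a transitory component. Thus $\theta_h^{(1)}$ is constant in $h$. Taking $\delta=0$, \eqref{eq:G} gives
\[
\frac{\theta_h}{\theta_0^{(1)}}=\lim_{K\to\infty}\frac{\E[(y_{t+h}-y_{t-1})W_t\Delta y_t^{(1)}]}{\E[\Delta y_t^{(1)}\,W_t\Delta y_t^{(1)}]}.
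\]
This is a local projection on productivity growth, instrumented by the product of productivity growth and the long-run change in productivity.
\end{example}

\subsection{The estimator}

In general we look for a filter of current and past data that is orthogonal to the past under the weighted moments $G$. Its weighted covariances with future data then trace out the response. Fix a maximum horizon $H$, and set $K=\lceil\log n/(2\log(1/\gamma))\rceil$ and $J=K^2$.

\begin{enumerate}[label=(\roman*)]
\item Let $\hat S_j$ be the sample covariance of $y^{(1)}_{t+j}-y^{(1)}_{t-j-1}$ with $\Delta y_t$. Let $\tilde\lambda$ be $\hat S_K^\T\hat S_{K+1}/|\hat S_K|^2$ truncated to $[\rho,1]$, with $\tilde\lambda=1$ if $\hat S_K=0$. Set $\hat\lambda=1$ if $1-\tilde\lambda\le K^2n^{-1/2}$, and $\hat\lambda=\tilde\lambda$ otherwise.
\item Let $\hat x_t$ be the least squares residual of $y_t-\hat\lambda y_{t-1}$ on $(1,t)$, and $\hat W_t$ the long difference less its sample mean. For $-2J\le i,j\le H$, let $\hat G(i,j)$ be $\hat\lambda^{-K}$ times the average of $\hat W_t\hat x_{t+i}\hat x_{t+j}^\T$ over $3J<t\le n-\max(K,H)$.
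\item For $g=(g_0,\dots,g_J)\in\R^{p(J+1)}$ write $\hat\mu_i(g)=\sum_{j=0}^J\hat G(i,-j)g_j$. Let $\hat g$ minimise the ridge criterion
\[
Q(g)=\sum_{i=-2J}^{-1}|\hat\mu_i(g)|^2+\bigl(\hat\mu_0^{(p)}(g)-1\bigr)^2+n^{-1}\hat\lambda^{-2K}|g|^2,
\]
and set $\hat\theta_h=\sum_{j=0}^h\hat\lambda^{h-j}\hat\mu_j(\hat g)$.
\end{enumerate}
Each step has a closed form. The procedure uses $\gamma$ and $\rho$, but not $\lambda$ or $M$.

\subsection{Uniform rate of convergence}

\begin{thm}\label{thm:est}
Fix $p$, $H$, $\gamma$, $\rho$ and $M$. Uniformly over all models satisfying SK,
\[
\max_{0\le h\le H}\Bigl|\hat\theta_h-\frac{\theta_h}{\theta_0^{(p)}}\Bigr|=O_p\bigl((\log n)^{10}\,n^{-(1-\vartheta)/2}\bigr),\qquad\vartheta=\frac{\log\lambda}{\log\gamma}.
\]
In particular, the relative responses $\theta_h/\theta_0^{(p)}$ are identified within this class at every horizon.
\end{thm}

The exponent $\vartheta\le\log\rho/\log\gamma<1$ is the ratio of the half-lives implied by $\gamma$ and $\lambda$. The rate is $n^{-1/2}$ up to logarithms whenever $1-\lambda=O(1/\log n)$. We have not tried to minimise the power of the logarithm, and we do not claim that the rate is optimal.

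\section{Conclusion}

For independent i.i.d.\ shocks with linear effects, a long-run restriction identifies an entire impulse response function, up to scale, precisely when the shock is non-Gaussian. This needs neither invertibility nor a unit root, and no model for the independent transitory part of the economy. For one skewed shock satisfying SK, the response can be estimated from autocovariances weighted by long differences.

Our estimation theory is narrower than our identification theory, since it does not cover symmetric shocks or several persistent shocks. We have also not studied finite-sample performance or confidence sets. In view of Theorem~\ref{thm:gauss}, the latter will have to allow for weak identification when the shock is nearly Gaussian.

\section{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Blanchard, O. J., and D. Quah (1989): ``The dynamic effects of aggregate demand and supply disturbances,'' \emph{American Economic Review}, 79, 655--673.
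\item Bonhomme, S., and J.-M. Robin (2010): ``Generalized non-parametric deconvolution with an application to earnings dynamics,'' \emph{Review of Economic Studies}, 77, 491--533.
\item Chahrour, R., and K. Jurado (2022): ``Recoverability and expectations-driven fluctuations,'' \emph{Review of Economic Studies}, 89, 214--239.
\item Chan, K.-S., L.-H. Ho, and H. Tong (2006): ``A note on time-reversibility of multivariate linear processes,'' \emph{Biometrika}, 93, 221--227.
\item Cheng, Q. (1992): ``On the unique representation of non-Gaussian linear processes,'' \emph{Annals of Statistics}, 20, 1143--1145.
\item Duffy, J. A., and J. R. Simons (2023): ``Cointegration without unit roots,'' arXiv:2002.08092.
\item Eriksson, J., and V. Koivunen (2004): ``Identifiability, separability, and uniqueness of linear ICA models,'' \emph{IEEE Signal Processing Letters}, 11, 601--604.
\item Faust, J., and E. M. Leeper (1997): ``When do long-run identifying restrictions give reliable results?'' \emph{Journal of Business \& Economic Statistics}, 15, 345--353.
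\item Fern\'andez-Villaverde, J., J. F. Rubio-Ram\'irez, T. J. Sargent, and M. W. Watson (2007): ``ABCs (and Ds) of understanding VARs,'' \emph{American Economic Review}, 97, 1021--1026.
\item Gal\'i, J. (1999): ``Technology, employment, and the business cycle,'' \emph{American Economic Review}, 89, 249--271.
\item Geary, R. C. (1942): ``Inherent relations between random variables,'' \emph{Proceedings of the Royal Irish Academy A}, 47, 63--76.
\item Gouri\'eroux, C., A. Monfort, and J.-P. Renne (2020): ``Identification and estimation in non-fundamental structural VARMA models,'' \emph{Review of Economic Studies}, 87, 1915--1953.
\item Hannan, E. J. (1970): \emph{Multiple Time Series}. Wiley.
\item J\'arai, A. (2005): \emph{Regularity Properties of Functional Equations in Several Variables}. Springer.
\item Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973): \emph{Characterization Problems in Mathematical Statistics}. Wiley.
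\item King, R. G., C. I. Plosser, J. H. Stock, and M. W. Watson (1991): ``Stochastic trends and economic fluctuations,'' \emph{American Economic Review}, 81, 819--840.
\item Koles\'ar, M., and M. Plagborg-M\o ller (2025): ``Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly,'' arXiv:2411.10415.
\item Kotlarski, I. (1967): ``On characterizing the gamma and the normal distribution,'' \emph{Pacific Journal of Mathematics}, 20, 69--76.
\item Lewbel, A. (1997): ``Constructing instruments for regressions with measurement error when no additional data are available,'' \emph{Econometrica}, 65, 1201--1213.
\item Lii, K. S., and M. Rosenblatt (1982): ``Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes,'' \emph{Annals of Statistics}, 10, 1195--1208.
\item Lippi, M., and L. Reichlin (1993): ``The dynamic effects of aggregate demand and supply disturbances: comment,'' \emph{American Economic Review}, 83, 644--652.
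\item Montiel Olea, J. L., M. Plagborg-M\o ller, and E. Qian (2022): ``SVAR identification from higher moments: has the simultaneous causality problem been solved?'' \emph{AEA Papers and Proceedings}, 112, 481--485.
\item Plagborg-M\o ller, M., and C. K. Wolf (2022): ``Instrumental variable identification of dynamic variance decompositions,'' \emph{Journal of Political Economy}, 130, 2164--2202.
\item Quah, D. (1992): ``The relative importance of permanent and transitory components: identification and some theoretical bounds,'' \emph{Econometrica}, 60, 107--118.
\item Reiers\o l, O. (1950): ``Identifiability of a linear relation between variables which are subject to error,'' \emph{Econometrica}, 18, 375--389.
\item Velasco, C. (2020): ``Identification and estimation of structural VARMA models using higher order dynamics,'' arXiv:2009.04428.
\item Wu, W. B. (2005): ``Nonlinear system theory: another look at dependence,'' \emph{Proceedings of the National Academy of Sciences}, 102, 14150--14154.
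\end{list}}

\appendix
\part*{Appendices}

\section{Representation theory}\label{app:rep}

This appendix eliminates the remainder from the identification problem. The lemmas are stated first and proved at the end.

Let $\cS$ and $\tilde\cS$ be observationally equivalent. They share $\delta=\E\Delta y_t$, which we set to zero. Group the shocks of both structures into \emph{classes} with proportional responses. By DGP2, a class contains at most one shock from each structure. For each class $c$ choose a representative response $\theta_c$, with differences $d_c$, and rescale its shocks so that they have this response. Write $\sigma_c^2$ and $\tilde\sigma_c^2$ for their variances, and define $\psi_c$ and $\tilde\psi_c$ as in \eqref{eq:heur}. A shock that is absent from one structure is taken to be zero there. Set
\[
f_c=\psi_c-\tilde\psi_c.
\]
These functions are continuously differentiable near zero, with $f_c(0)=0$ and $f_c'(0)=\ii(\sigma_c^2-\tilde\sigma_c^2)$.

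Let $\mathcal A$ be the space of finitely supported sequences $a=\{a_t\}_{t\in\Z}$ in $\R^p$, and define
\[
\ell_{c,s}(a)=\sum_ta_t^\T d_{c,t-s}.
\]
Then $\sum_s|\ell_{c,s}(a)|\le C\sum_t|a_t|$, and $\ell_{c,s}(a)=0$ when $s$ exceeds the last date in the support of $a$. A statement holds \emph{locally} if, in each finite-dimensional subspace of $\mathcal A$, it holds on some neighbourhood of the origin.

\begin{lem}\label{lem:cancel}
Locally, $\sum_c\sum_s\theta_{c,h-s}f_c(\ell_{c,s}(a))=o(b_h)$ as $h\to\infty$. The same is true when the sum is restricted to the persistent classes.
\end{lem}

\begin{lem}\label{lem:peaks}
Let $\cN$ be a nonempty set of persistent classes. There are $h_n\to\infty$ and $A_n>0$, with $b_{h_n}=O(A_n)$, such that
\[
P_c(j)=\lim_n\theta_{c,h_n+j}/A_n
\]
exists for all $c\in\cN$ and $j\in\Z$, and $P_c(0)\neq0$ for some $c$. For each $T\ge0$ and all large $n$, $\sup_{j\ge-T}|\theta_{c,h_n+j}|/A_n\le(2/\rho)^T$.
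\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Let $a$ be supported on $[-T,T]$. Under $\cS$,
\[
X=\sum_ta_t^\T\Delta y_t=\sum_{c,s}\ell_{c,s}(a)w_{c,s}+U,\qquad U=\sum_ta_t^\T\Delta u_t.
\]
For $a$ small enough, $\E\ee^{\ii X}\ne0$. Independence then gives, for $h,n\ge1$,
\begin{equation}\label{eq:tilt}
\frac{\E[(y_h-y_{-n})\ee^{\ii X}]}{\E\ee^{\ii X}}
=\sum_{c,s}(\theta_{c,h-s}-\theta_{c,-n-s})\psi_c(\ell_{c,s}(a))+\frac{\E[(u_h-u_{-n})\ee^{\ii U}]}{\E\ee^{\ii U}}.
\end{equation}
The left side is determined by the law of $\{\Delta y_t\}$. We average it over $n=1,\dots,N$ and let $N\to\infty$.

The $\theta_c$ are bounded and $\sum_s|\psi_c(\ell_{c,s}(a))|<\infty$. So the contribution of $\theta_{c,-n-s}$ vanishes by dominated convergence. By the ergodic theorem, $N^{-1}\sum_{n\le N}u_{-n}$ and $N^{-1}\sum_{n\le N}u_n$ have the same $L^1$ limit $\bar u$. The first average shows that $\bar u$ is measurable with respect to $\mathcal F_0=\sigma(u_t:t\le0)$. The second then gives $\bar u=\lim N^{-1}\sum_{n\le N}\E[u_n\mid\mathcal F_0]=0$, by LR. The averaged limit of \eqref{eq:tilt} is thus
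\[
\sum_{c,s}\theta_{c,h-s}\psi_c(\ell_{c,s}(a))+\E[u_h\ee^{\ii U}]/\E\ee^{\ii U}.
\]
Since $U$ depends only on $\{u_t:t\le T\}$, the last term is $o(b_{h-T})$, which is $o(b_h)$ by \eqref{eq:bench}. Subtracting the same expression for $\tilde\cS$ proves the first claim. A class that is not persistent contributes at most $C\sup_{j\ge h-T}|\theta_{c,j}|=o(b_h)$, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peaks}]
Let $N_h=\max_{c\in\cN}\sup_{j\ge h}|\theta_{c,j}|$ and $r=\rho/2$. There are $\epsilon>0$ and $h_n'\to\infty$ with $N_{h_n'}\ge\epsilon b_{h_n'}\ge\epsilon\rho^{h_n'}$. Let $h_n''$ maximise $N_jr^{-j}$ over $0\le j\le h_n'$, and set $A_n=N_{h_n''}$. The maximum diverges, so $h_n''\to\infty$. By maximality and \eqref{eq:bench},
\[
A_n\ge r^{-(h_n'-h_n'')}\epsilon b_{h_n'}\ge\epsilon b_{h_n''},\qquad N_{h_n''-T}\le r^{-T}A_n\quad(0\le T\le h_n'').
\]
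Choose $h_n\ge h_n''$ with $\max_{c\in\cN}|\theta_{c,h_n}|\ge A_n/2$. The stated bounds follow because $b_h$ and $N_h$ are nonincreasing. A diagonal subsequence gives the limits.
\end{proof}

\section{Sums of ridge functions}

Throughout this appendix, $\{d_c\}$ is a family of $N\ge1$ absolutely summable sequences in $\R^p$, pairwise nonproportional and with $d_{c,0}\neq0$. The functionals $\ell_{c,s}$ are as above. They too are pairwise nonproportional, because the sequence $t\mapsto d_{c,t-s}$ has its first nonzero term at $t=s$.

For each $c$, let $P_c:\Z\to\R$ be bounded on every right half-line and not identically zero. Let $f_c$ be complex-valued and Lipschitz on an interval $[-x_0,x_0]$, with $f_c(0)=0$. We maintain that, for some fixed $D$,
\begin{equation}\label{eq:F}
F(a)=\sum_c\sum_sP_c(-s)f_c(\ell_{c,s}(a))\quad\text{is locally a polynomial of degree at most }D.
\end{equation}

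\begin{lem}\label{lem:analytic}
Each $f_c$ is real analytic near zero.
\end{lem}

\begin{lem}\label{lem:tensor}
Let $k\ge3N$ and $0<|\lambda|\le1$. Suppose $\sum_c\alpha_c\,d_c(z_1)\otimes\dots\otimes d_c(z_k)=0$ whenever $|z_1|,\dots,|z_k|\le1$ and $z_1\cdots z_k=\lambda$. Then every $\alpha_c$ is zero.
\end{lem}

\begin{lem}\label{lem:poly}
Each $f_c$ is a polynomial near zero.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:analytic}]
We isolate one term of \eqref{eq:F}, smooth finitely many others by integration, and control the rest by a contraction.

Fix $c$, and choose $s_0$ with $P_c(-s_0)\ne0$. Index the terms of \eqref{eq:F} by $\iota=(c',s)$, and write $\iota_0=(c,s_0)$ and $f_\iota=f_{c'}$. Let $v\in\mathcal A$ equal $d_{c,0}/|d_{c,0}|^2$ at date $s_0$ and zero elsewhere. Put
\[
\alpha_\iota=\ell_\iota(v),\qquad\pi_\iota=P_{c'}(-s)/P_c(-s_0).
\]
Then $\alpha_{\iota_0}=1$, and $\alpha_\iota=0$ for $s>s_0$, so $\sum_\iota(1+|\pi_\iota|)|\alpha_\iota|<\infty$. Split the indices other than $\iota_0$ into a finite set $\mathcal H$ and a set $\mathcal T$ such that
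\begin{equation}\label{eq:tail}
\sup_{\iota\in\mathcal T}|\alpha_\iota|\le\tfrac12,\qquad\sum_{\iota\in\mathcal T}|\pi_\iota\alpha_\iota|\le\tfrac12.
\end{equation}
No $\ell_\iota$ with $\iota\in\mathcal H$ vanishes on all of $\ker\ell_{\iota_0}$, and a real vector space is not a finite union of proper subspaces. Hence there is $v'\in\ker\ell_{\iota_0}$ with $\beta_\iota=\ell_\iota(v')\neq0$ for all $\iota\in\mathcal H$. Scale it so that $\sup_\iota|\beta_\iota|\le\frac12$. Evaluating \eqref{eq:F} at $xv+\tau v'$ shows that
\begin{equation}\label{eq:twovar}
f_c(x)+\sum_{\iota\ne\iota_0}\pi_\iota f_\iota(\alpha_\iota x+\beta_\iota\tau)
\end{equation}
is a polynomial of degree at most $D$ on a square $|x|,|\tau|\le x_1$, where the series converges absolutely and uniformly. Take $x_1>0$ small enough to serve for every $c$, with all arguments in $[-x_0,x_0]$.

Fix $k>D$. Let $\Delta_t^k$ denote the $k$th forward difference with step $t$, and set
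\[
\omega(t)=\max_c\sup\{|\Delta^k_{t'}f_c(x)|:\ |t'|\le t,\ |x|\le x_1,\ |x+kt'|\le x_1\}.
\]
Let $\nu$ be the density of a sum of $k+1$ independent variables, each uniform on $[-x_1/(k+1),x_1/(k+1)]$. Differentiating $k$ of the convolution factors gives $\int|\nu^{(k)}|\le((k+1)/x_1)^k$.

Apply $\Delta^k_{t'}$ in $x$ to \eqref{eq:twovar}, which gives zero, and integrate against $\nu(\tau)$. For $\iota\in\mathcal H$, a change of variable transfers derivatives in $x$ to $\nu$. So the $k$th derivative of $x\mapsto\int f_\iota(\alpha_\iota x+\beta_\iota\tau)\nu(\tau)\,d\tau$ is bounded by $\sup|f_\iota|\,|\alpha_\iota/\beta_\iota|^k\int|\nu^{(k)}|$. For $\iota\in\mathcal T$, all arguments lie in $[-x_1,x_1]$, so the $k$th difference is bounded by $\omega(|\alpha_\iota|t)$. Thus, for $x$ and $t'$ as in the definition of $\omega(t)$,
\begin{equation}\label{eq:contract}
|\Delta^k_{t'}f_c(x)|\le(C_0k)^kt^k+\sum_{\iota\in\mathcal T}|\pi_\iota|\,\omega(|\alpha_\iota|t),
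\end{equation}
where $C_0$ can be chosen independently of $c$ and $k$.

Suppose $\omega(t)\le B_1t^k+B_2t$ for all $t\ge0$. Applying \eqref{eq:tail} and \eqref{eq:contract} for each $c$ gives the same bound with $(B_1,B_2)$ replaced by $((C_0k)^k+B_1/2,\ B_2/2)$. The Lipschitz property supplies an initial bound with $B_1=0$. Iterating yields
\[
\omega(t)\le2(C_0k)^kt^k.
\]
As $t\to0$, $t^{-k}\Delta_t^kf_c$ converges to the $k$th distributional derivative of $f_c$. That derivative is therefore bounded by $2(C_0k)^k$ on $(-x_1,x_1)$. This holds for every $k>D$, so $f_c$ is smooth and equals its Taylor series near zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Choose $\zeta$ with $\zeta^k=\lambda$, and set $D_c(\omega)=d_c(\zeta\ee^{\ii\omega})$. This is the boundary function of a nonzero bounded analytic function, so it is nonzero almost everywhere. Define
\[
T_c(\omega_1,\omega_2)=D_c(\omega_1)\otimes D_c(\omega_2)\otimes D_c(-\omega_1-\omega_2).
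\]

We first show that the functions $T_c$ are pairwise nonproportional. Suppose $T_{c'}$ is a multiple of $T_c$. Equality of nonzero simple tensors gives $D_{c'}=gD_c$ almost everywhere, for a measurable scalar $g$ such that $g(\omega_1)g(\omega_2)g(-\omega_1-\omega_2)$ is almost everywhere a nonzero constant. Let $\chi$ be either $g/|g|$ or $|g|^{\ii t}$, for $t\in\R$. Then $\chi(\omega_1)\chi(\omega_2)$ is almost everywhere a function of $\omega_1+\omega_2$. Its Fourier coefficients off the diagonal vanish, so $\chi$ has exactly one nonzero Fourier coefficient.

For $\chi=|g|^{\ii t}$, the index of this coefficient is locally constant in $t$ by $L^2$ continuity, and it is zero at $t=0$. So $|g|^{\ii t}$ is almost everywhere constant for each $t$, and hence so is $|g|$. It follows that $g=g_0\ee^{\ii n\omega}$ for some integer $n$. Both $D_c$ and $D_{c'}$ have a nonzero Fourier coefficient at index zero and none at negative indices, which forces $n=0$. Thus $d_{c'}=g_0d_c$, and $c'=c$.

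Now fix $c$. For each $c'\neq c$ choose a linear functional that annihilates $T_{c'}$ but not $T_c$. By hypothesis, $\sum_{c'}\alpha_{c'}\bigotimes_{r=1}^kD_{c'}(\omega_r)=0$ whenever $\sum_r\omega_r=0$. Divide the variables into $N-1$ triples and a final group of at least three, and restrict each group to sum to zero. Applying one of the functionals to each triple removes every term except the one indexed by $c$. Its factor in the final group is not identically zero, so $\alpha_c=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
By Lemma~\ref{lem:analytic}, $f_c(x)=\sum_{k\ge1}f_{c,k}x^k$ near zero. Fix $k>\max(D,3N)$ and set $q_c=f_{c,k}P_c$. It suffices to show that every $q_c$ is zero.

For any $a\in\mathcal A$, the expansion of $F(xa)$ in powers of $x$ converges absolutely for small $x$. Its $k$th coefficient vanishes, so $\sum_{c,s}q_c(-s)\ell_{c,s}(a)^k=0$. By polarisation,
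\begin{equation}\label{eq:polar}
\sum_{c,s}q_c(-s)\prod_{r=1}^k\ell_{c,s}(a^r)=0\qquad\text{for all }a^1,\dots,a^k\in\mathcal A.
\end{equation}

Let $\mathcal W$ be the Banach algebra of power series with absolutely summable complex coefficients. By the Wiener--Gelfand theorem, its maximal ideals are the kernels of evaluation at points of the closed unit disc. The sequences on $\Z$ that are bounded on every right half-line form a module over $\mathcal W$, under $(g\cdot q)(n)=\sum_{j\ge0}g_jq(n+j)$.

For a multi-index $I=(t_1,\dots,t_k;i_1,\dots,i_k)$ with $\min_rt_r=0$ and $1\le i_r\le p$, define
\[
E_{I,c}(z)=\sum_{j\ge0}z^j\prod_{r=1}^kd^{(i_r)}_{c,t_r+j}\in\mathcal W.
\]
In \eqref{eq:polar}, take $a^r$ to be the $i_r$th unit vector at date $t_r-n$. As $n$ ranges over $\Z$, this gives
\begin{equation}\label{eq:module}
\sum_cE_{I,c}\cdot q_c=0\qquad\text{for every }I.
\end{equation}
If $|z_r|\le1$ for all $r$ and $z_1\cdots z_k=\lambda$, grouping terms by their smallest index yields
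\[
\prod_rd_c^{(i_r)}(z_r)=\sum_{t:\,\min_rt_r=0}z_1^{t_1}\cdots z_k^{t_k}\,E_{(t;i),c}(\lambda).
\]
Lemma~\ref{lem:tensor} therefore shows that, for each $0<|\lambda|\le1$, the vectors $(E_{I,c}(\lambda))_c$ span $\mathbb C^N$. Choose $N$ multi-indices for which the matrix $(E_{I,c})$ has nonzero determinant at $\lambda$. Multiplying \eqref{eq:module} by the adjugate matrix shows that this determinant belongs to the ideal
\[
\mathcal I=\{g\in\mathcal W:\ g\cdot q_c=0\text{ for all }c\}.
\]
So $\mathcal I$ has no common zero in the punctured closed disc. Since $z$ acts as an invertible shift, $zg\in\mathcal I$ implies $g\in\mathcal I$. Dividing a nonzero element of $\mathcal I$ by a suitable power of $z$ shows that the origin is not a common zero either. Hence $\mathcal I=\mathcal W$, and every $q_c$ is zero.
\end{proof}

\section{Asymptotics}

SK is maintained in this appendix, and all bounds are uniform over the class that it defines. Put $\epsilon_n=\lambda^{-K}n^{-1/2}$. By the choice of $K$,
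\begin{equation}\label{eq:eps}
(\gamma/\lambda)^K\le\epsilon_n\le\rho^{-1}n^{-(1-\vartheta)/2},
\end{equation}
so $\epsilon_n$ vanishes at a polynomial rate. SK1 implies
\[
|e_j|\le C\gamma^j,\qquad|\theta_j|\le C\lambda^j,\qquad d_j=-(1-\lambda)R\lambda^{j-1}+O(\gamma^j)\quad(j\ge1),
\]
and in particular $\sum_j|d_j|\le C$. For $|\eta|\le1$ define
\[
x_t^\eta=x_t+\eta(1-\lambda)\Bigl(\sum_j\theta_jw_{t-1-j}+u_{t-1}\Bigr),
\]
with $x_t^\eta=x_t$ if $\lambda=1$. This is a linear filter of $Z_t$ whose absolute coefficients sum to at most $C$.

\begin{lem}\label{lem:sample}
Let $V_t$ be a product of at most three scalar linear filters of $Z_t$, possibly two-sided. Let $B$ be the product of the sums of their absolute coefficients. For constants $|a_t|\le1$, we have $\|n^{-1}\sum_{t=1}^na_t(V_t-\E V_t)\|_2\le CBn^{-1/2}$.
\end{lem}

\begin{lem}\label{lem:root}
$\hat\lambda-\lambda=O_p(K^2\epsilon_n)$, and $|\hat\lambda-\lambda|\le1-\lambda$ with probability approaching one.
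\end{lem}

\begin{lem}\label{lem:G}
Uniformly over $-2J\le i,j\le H$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\lambda^{-K}\E[W_0x_i^\eta(x_j^\eta)^\T]=G(i,j)+O\bigl(|\eta|(1-\lambda)+(\gamma/\lambda)^K\bigr)$ for $|\eta|\le1$;
\item $\hat G(i,j)=G(i,j)+O_p(K^4\epsilon_n)$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\varphi_j$ be the $L^2$ norm of the change in $V_0$ when $\varepsilon_{-j}$ is replaced by an independent copy. Changing one factor at a time, H\"older's inequality and SK5 give $\sum_{j\in\Z}\varphi_j\le CB$. The Efron--Stein inequality bounds the variance of $\sum_ta_tV_t$ by $\sum_s(\sum_{t=1}^n\varphi_{t-s})^2\le n(\sum_j\varphi_j)^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
By SK3 and SK4, the population counterpart of $\hat S_j$ is
\[
\sum_{l\ge0}\theta^{(1)}_{j+l}d_l-\sum_{l\ge0}\theta_l^{(1)}d_{l+j+1}+O(\gamma^j)=\lambda^jS+O(\gamma^j),
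\qquad S=\frac{R^{(1)}e(\lambda)+e^{(1)}(\lambda)R}{1+\lambda}.
\]
For $\lambda<1$ this uses $d(\lambda)=(1-\lambda)\theta(\lambda)=e(\lambda)/(1+\lambda)$. For $\lambda=1$, the second sum is $O(\gamma^j)$ and $d(1)=e(1)=R$, so the same formula holds.

The first element of $S$ is $2R^{(1)}e^{(1)}(\lambda)/(1+\lambda)$. Hence $|e^{(1)}(\lambda)|\le C|S|$, and then $|e(\lambda)|\le C|S|$. SK2 gives $|e(\lambda)|\ge M^{-2}$, so $|S|$ is bounded away from zero. By Lemma~\ref{lem:sample}, $\lambda^{-K}\hat S_K=S+O_p(K\epsilon_n)$ and $\lambda^{-K}\hat S_{K+1}=\lambda S+O_p(K\epsilon_n)$. Thus $\tilde\lambda-\lambda=O_p(K\epsilon_n)$. The first claim follows because $|\hat\lambda-\tilde\lambda|\le K^2n^{-1/2}$.

The second claim is trivial when $\hat\lambda=1$. Otherwise $\hat\lambda=\tilde\lambda<1-K^2n^{-1/2}$. If $1-\lambda>1/K$, the claim follows from $K\epsilon_n=o(1/K)$. If $1-\lambda\le1/K$, then $\epsilon_n=O(n^{-1/2})$. In that case $|\tilde\lambda-\lambda|\le\frac12K^2n^{-1/2}$ with probability approaching one, and on this event $1-\lambda\ge\frac12K^2n^{-1/2}$.
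\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:G}]
(i) Put $\nu=\eta(1-\lambda)$. The coefficient of $x_t^\eta$ on $w_{t-l}$ is $e_l^\nu=e_l+\nu\theta_{l-1}$. We have $\sum_l|e_l^\nu|\le C$ and $|e_l^\nu-e_l|\le C|\nu|\lambda^l$. By SK3 and SK4,
\[
\E[W_0x_i^\eta(x_j^\eta)^\T]=\kappa\sum_{l\ge-H}\bigl(\theta^{(1)}_{K+l}-\theta^{(1)}_{l-3J}\bigr)e^\nu_{l+i}(e^\nu_{l+j})^\T+O(\gamma^K).
\]
Replacing $\theta^{(1)}_{K+l}$ by $R^{(1)}\lambda^{K+l}$ costs $O(\gamma^K)$. Then replacing $e^\nu$ by $e$ in this part of the sum costs $O(|\nu|\lambda^K)$. The terms involving $\theta^{(1)}_{l-3J}$ have $l+i\ge J$, so they sum to $O(\gamma^J+|\nu|\lambda^J)$. This proves (i).

(ii) By Lemma~\ref{lem:root}, with probability approaching one, $\lambda-\hat\lambda=\hat\eta(1-\lambda)$ for some $|\hat\eta|\le1$. Then $y_t-\hat\lambda y_{t-1}$ equals $x_t^{\hat\eta}$ plus an affine function of $t$.

The average of $W_tx^\eta_{t+i}(x^\eta_{t+j})^\T$ is a quadratic in $\eta$. By Lemma~\ref{lem:sample}, each of its coefficients is within $CJn^{-1/2}$ of its mean in $L^2$. There are $O(J^2)$ pairs $(i,j)$, so the maximal deviation over $i$, $j$ and $\eta$ is $O_p(J^2n^{-1/2})$.

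The same lemma shows that the fitted trend of $x_t^\eta$ is $O_p(n^{-1/2})$, uniformly in $t$ and $\eta$, and that the sample mean of $W_t$ is $O_p(Jn^{-1/2})$. By H\"older's inequality, detrending and demeaning change the averages by $O_p(Jn^{-1/2})$, uniformly in $i$ and $j$. Finally, $G$ is bounded on the relevant range and $(\lambda/\hat\lambda)^K=1+O_p(K^3\epsilon_n)$. The claim now follows from (i), \eqref{eq:eps} and Lemma~\ref{lem:root}.
\end{proof}

\section{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\iota$ be the first unit vector, and write
\[
\Psi(z)=[\theta(z),\Theta(z)]=\frac{R\iota^\T}{1-\lambda z}+\Psi_*(z),
\]
where $\Psi_*$ has coefficients of order $\gamma^j$. Since $\Psi(0)$ has full row rank, we can solve recursively for a vector polynomial $t(z)$, divisible by $(1-\lambda z)(\lambda-z)$, such that $\Psi(z)t(z)=\sum_{h\le H}\tau_hz^h+O(z^{H+1})$. Set
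\[
q(z)=\epsilon t(z)+\frac{\sqrt\lambda}{1+\lambda}z^{H+1}(1+z)\iota,\qquad\text{so that}\quad q^{(1)}(1/\lambda)\,q(\lambda)=\iota.
\]
For small $\epsilon>0$ we have $|q(\ee^{\ii\omega})|\le1$, with strict inequality except possibly at $\ee^{\ii\omega}=1$. For $\lambda<1$ this follows from $2\sqrt\lambda<1+\lambda$. For $\lambda=1$ it follows from $|q(\ee^{\ii\omega})|\le|\cos(\omega/2)|+C\epsilon\sin^2(\omega/2)$.

By the matrix Fej\'er--Riesz theorem (see Hannan, 1970), there is a real square matrix polynomial $B(z)$, nonsingular for $|z|<1$, such that
\[
I-q(z)q(1/z)^\T=B(z)B(1/z)^\T.
\]
At $z=1/\lambda$ this gives $\iota^\T B(1/\lambda)B(\lambda)^\T=0$. Hence $\iota^\T B(1/\lambda)=0$: for $\lambda<1$ because $B(\lambda)$ is nonsingular, and for $\lambda=1$ on postmultiplying by $\iota$. The coefficients of $\Psi B$ are therefore $O(\gamma^j)$.

Let $\tilde\theta=\Psi q$ be the response to a standard normal shock, and let $\tilde u$ be the filter $\Psi B$ applied to independent standard Gaussian white noise. Then $\tilde\theta_h=Rq^{(1)}(1/\lambda)\lambda^h+O(\gamma^h)$ is persistent, and $\tilde\theta_h=\epsilon\tau_h$ for $h\le H$. DGP and LR hold. In both structures $\Delta y_t$ is Gaussian with the same spectral density, so they are observationally equivalent.
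\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We use the notation of Appendix~\ref{app:rep}, and claim that $f_c$ is a polynomial near zero for every persistent class. Suppose not, and let $\cN$ be the set of persistent classes for which this fails. Let $D\ge0$ bound the degrees of the $f_c$ for the other persistent classes. By Lemma~\ref{lem:cancel}, locally,
\[
\sum_{c\in\cN}\sum_s\theta_{c,h-s}f_c(\ell_{c,s}(a))=Q_h(a)+o(b_h),
\]
where $Q_h$ is a polynomial of degree at most $D$ and the neighbourhood does not depend on $h$.

Take $h=h_n$ as in Lemma~\ref{lem:peaks} and divide by $A_n$. By dominated convergence, the left side tends to $\sum_{c\in\cN}\sum_sP_c(-s)f_c(\ell_{c,s}(a))$. On an open subset of a finite-dimensional space, a pointwise limit of polynomials of degree at most $D$ is such a polynomial. Choose a coordinate in which some $P_c(0)$ is nonzero, and discard the classes for which this coordinate of $P_c$ vanishes identically. Then \eqref{eq:F} holds for a nonempty subset of $\cN$. Lemma~\ref{lem:poly} contradicts the definition of $\cN$, and the claim is proved.

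Now let $c$ be the class of shock $i$. If $\tilde\cS$ had no shock in this class, or a Gaussian one, then $\tilde\psi_c$ would be linear. So $\psi_c$ would be a polynomial near zero. Since $\ii\psi_c$ is the logarithmic derivative of the characteristic function of $w_{c,t}$, that function would equal the exponential of a polynomial near zero. By Marcinkiewicz's theorem in its local form (Kagan, Linnik and Rao, 1973, Lemma~1.4.2), a distribution with this property is Gaussian. This is a contradiction.

(ii) For $\alpha\in(0,1)$, replace $\theta_i(z)$ by $\tilde\theta(z)=\theta_i(z)(z-\alpha)/(1-\alpha z)$. The multiplier has modulus one on the unit circle, so the law of this Gaussian component of $\Delta y_t$ is unchanged. The differences of $\tilde\theta$ are summable, and $\tilde\theta_0=-\alpha\theta_{i,0}\ne0$. Since $\theta_i$ is bounded,
\[
\theta_{i,h}=\sum_{j\ge0}\alpha^j(\theta_{i,h+j}-\alpha\theta_{i,h+j+1})=\sum_{j\ge0}\alpha^j(\tilde\theta_{h+j+1}-\alpha\tilde\theta_{h+j}).
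\]
So $\tilde\theta_h=o(b_h)$ would imply $\theta_{i,h}=o(b_h)$, and the new shock is therefore persistent. Distinct values of $\alpha$ give nonproportional responses. We may thus choose $\alpha$ so that $\tilde\theta$ is proportional to none of $\theta_1,\dots,\theta_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scale}]
A sum $\sum_{\lambda\in\mathcal L}V_\lambda\lambda^h$ is $o(\rho^h)$ only if every $V_\lambda$ is zero, as is seen by applying a difference operator that annihilates all terms but one. So all $m$ shocks of $\cS$ are persistent. By Theorem~\ref{thm:main}(i), they are matched one to one with the persistent shocks of $\tilde\cS$. Take the $\theta_i$ as class representatives.

The proof of that theorem shows that each $f_i$ is a polynomial near zero. Apply Lemma~\ref{lem:cancel} with $a$ supported at date zero. Pointwise convergence of polynomials of bounded degree implies convergence of their coefficients, so the linear terms give
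\[
\sum_i(\sigma_i^2-\tilde\sigma_i^2)\sum_{j\ge0}\theta_{i,h+j}d_{i,j}^\T=o(\rho^h).
\]
The inner sum equals $\sum_{\lambda\in\mathcal L}\lambda^hR_{i\lambda}d_i(\lambda)^\T+o(\rho^h)$. Hence $\sum_i(\sigma_i^2-\tilde\sigma_i^2)R_{i\lambda}d_i(\lambda)^\T=0$ for every $\lambda\in\mathcal L$. Linear independence gives $\tilde\sigma_i^2=\sigma_i^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
For $i\le H$, define $\mu_i(g)$ as $\hat\mu_i(g)$ with $G$ in place of $\hat G$. By \eqref{eq:G},
\begin{equation}\label{eq:mu}
\mu_i(g)=c\sum_{l\ge0}\alpha_l(g)e_{l+i},\qquad\alpha_l(g)=\lambda^l\sum_{j=0}^Je_{l-j}^\T g_j.
\end{equation}
Let $g^\circ=(g_0^*,\dots,g_J^*)/(ce_0^{(p)})$, so that $\sum_j|g_j^\circ|\le C$. By SK2, the sequence $\alpha_l(g^\circ)$ differs from $\mathbf 1\{l=0\}/(ce_0^{(p)})$ by $O((1-1/M)^J)=o(n^{-1})$ in $\ell^1$. Lemmas~\ref{lem:root} and~\ref{lem:G} then give
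\[
Q(\hat g)\le Q(g^\circ)=O_p(K^{10}\epsilon_n^2).
\]
The penalty term implies $|\hat g|=O_p(K^5)$, and so $\sum_j|\hat g_j|=O_p(K^6)$. Write $r_n=K^{10}\epsilon_n$. By Lemma~\ref{lem:G},
\[
\max_{-2J\le i\le H}|\hat\mu_i(\hat g)-\mu_i(\hat g)|=O_p(r_n).
\]
For $i<-2J$, \eqref{eq:mu} gives $|\mu_i(\hat g)|\le C\gamma^J\sum_j|\hat g_j|$. Together with the bound on $Q(\hat g)$, these yield
\[
\sup_{i<0}|\mu_i(\hat g)|=O_p(r_n),\qquad\mu_0^{(p)}(\hat g)=1+O_p(r_n).
\]

By SK2 and \eqref{eq:mu}, $c\,\alpha_l(g)=\sum_{j\ge0}(g_j^*)^\T\mu_{-l-j}(g)$. Hence $\sup_{l\ge1}|\alpha_l(\hat g)|=O_p(r_n)$, and so
\[
\hat\mu_h(\hat g)=c\,\alpha_0(\hat g)e_h+O_p(r_n),\qquad0\le h\le H.
\]
The last element of this equation at $h=0$ gives $c\,\alpha_0(\hat g)e_0^{(p)}=1+O_p(r_n)$. Since $e_0=\theta_0$, we obtain $\hat\mu_h(\hat g)=e_h/\theta_0^{(p)}+O_p(r_n)$. The rate now follows from $\theta_h=\sum_{j\le h}\lambda^{h-j}e_j$, Lemma~\ref{lem:root} and \eqref{eq:eps}.

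Finally, the estimator depends on the data only through $\Delta y_2,\dots,\Delta y_n$. Two observationally equivalent models in the class therefore give it the same probability limit, for every $H$.
\end{proof}

\end{document}
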